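# ReHLine Revisited: Linear Convergence without Error Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

ReHLine, due to Dai and Qiu, is a dual coordinate descent algorithm for regularized empirical risk minimization with convex piecewise linear-quadratic losses and linear constraints. Its main guarantee is linear convergence of the dual objective, even though the dual Hessian may be singular and the feasible box unbounded. The standard proofs of such results pass through an error bound or a growth condition, derived from Hoffman's inequality. We give a short, self-contained proof that needs none of these. The iterates eventually visit only faces of the box that they visit infinitely often, and on each such face the rate follows by completing a square. The argument proves the theorem in full. It also yields convergence of the iterates and an explicit eventual contraction factor that depends only on the Hessian.

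## 1 Introduction

Support vector machines, quantile regression and Huber regression all minimize a convex piecewise linear-quadratic (PLQ) loss, often under linear side conditions such as fairness constraints. Dai and Qiu [4] treat these problems together in the form

$$\min_{\boldsymbol\beta\in\mathbb R^d}\ \sum_{i=1}^n L_i(\mathbf x_i^\intercal\boldsymbol\beta)+\frac12\|\boldsymbol\beta\|^2,\qquad\text{s.t. }\ \mathbf A\boldsymbol\beta+\mathbf b\ge\mathbf 0, \tag{1}$$

where each $L_i\ge0$ is convex PLQ and $\|\cdot\|$ is the Euclidean norm. Their algorithm, ReHLine, extends the method of LIBLINEAR [10]. It runs cyclic coordinate descent (CD) on a dual of (1), which is a box-constrained quadratic program (box-QP). Their main theorem [4, Theorem 3] states that the dual optimality gap eventually contracts by a fixed factor in every sweep.

The proof in [4] checks the hypotheses of a theorem of Luo and Tseng [13], which carries all of the difficulty. Later proofs are shorter, but they keep the same central step: bounding the distance from an iterate to the solution set. This is a statement about systems of linear inequalities, and it is obtained from Hoffman's bound [9].

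**Outline.** Our proof removes that step and has three parts. First, the steps of CD tend to zero, and they control the gradient in the coordinates that are not at a bound. Second, on a face of the box visited infinitely often, the *unconstrained* minimum of the objective over the affine hull of the face must equal the limit of the objective values. An elementary inequality for unconstrained quadratics then gives a linear rate toward that limit. Third, this rate makes the steps summable, so the iterates converge, and their limit is optimal. Table 1 compares the ingredients with those of earlier proofs, which are discussed in Section 4.

Table 1: Routes to linear convergence of cyclic CD on a singular box-QP.

| PROOF | KEY STEP | WHAT THAT STEP RESTS ON |
|---|---|---|
| Luo–Tseng [13], quoted in [4] | local error bound | structure of the solution set; Hoffman's bound |
| Wang–Lin [17] | global error bound | structure of the solution set; Hoffman's bound |
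| Necoara et al. [14]; Gladin–Ibodova [8] | quadratic growth | structure of the solution set; Hoffman's bound |
| Kurdyka–Łojasiewicz theory [1, 12] | exponent $1/2$ at a cluster point | an error bound; existence of a cluster point |
| This paper | completing a square on recurrent faces | diagonalization of a symmetric matrix |

**Contribution.** The proof has three features.

1. It quotes no result from optimization or polyhedral theory, and it never examines the solution set.
2. It covers singular Hessians, unbounded boxes and unbounded solution sets with no separate argument. The coordinate order may change from sweep to sweep.
3. Its contraction factor is explicit and does not depend on the linear term, the box or the starting point.

## 2 The ReLU-ReHU decomposition

Let $\mathcal P_I$ denote projection onto a closed interval $I$. The two units used in [4] are

$$\mathrm{ReLU}(z)=z_+=\max(z,0),\qquad \mathrm{ReHU}_\tau(z)=\int_0^z\mathcal P_{[0,\tau]}(w)\,dw,\quad \tau\in[0,\infty],$$

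where $[0,\tau]$ means $[0,\infty)$ when $\tau=\infty$.

**Proposition 1** ([4, Theorem 1]). *A function $\mathbb R\to\mathbb R_{\ge0}$ is convex PLQ exactly when it is a finite sum of terms $\mathrm{ReLU}(uz+v)$ and $\mathrm{ReHU}_\tau(sz+t)$.*

The convergence proof does not use this fact, which only describes the scope of the algorithm. For completeness, Appendix A verifies it directly; a piece-by-piece conversion is already available in [7]. From now on,

$$L_i(z)=\sum_{l=1}^L\mathrm{ReLU}(u_{li}z+v_{li})+\sum_{h=1}^H\mathrm{ReHU}_{\tau_{hi}}(s_{hi}z+t_{hi}).$$

## 3 Optimization algorithm

This section recalls the dual problem and the algorithm, and then states the theorem.

### 3.1 Dual formulation

Let $\mathbf a_1^\intercal,\dots,\mathbf a_K^\intercal$ be the rows of $\mathbf A$. The dual variable $\boldsymbol\mu=(\boldsymbol\xi,\boldsymbol\Lambda,\boldsymbol\Gamma)$ has $N=K+nL+nH$ coordinates. It ranges over the box $\mathcal B=\prod_{j=1}^N\mathcal B_j$ defined by $\xi_k\ge0$, $\lambda_{li}\in[0,1]$ and $\gamma_{hi}\in[0,\tau_{hi}]$. Put

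$$\boldsymbol\beta(\boldsymbol\mu)=\sum_k\xi_k\mathbf a_k-\sum_{l,i}\lambda_{li}u_{li}\mathbf x_i-\sum_{h,i}\gamma_{hi}s_{hi}\mathbf x_i .$$

After collecting squares, the dual objective [4, Eq. (8)] is

$$\mathcal L(\boldsymbol\mu)=\frac12\|\boldsymbol\beta(\boldsymbol\mu)\|^2+\sum_k b_k\xi_k-\sum_{l,i}v_{li}\lambda_{li}+\sum_{h,i}\Big(\frac12\gamma_{hi}^2-t_{hi}\gamma_{hi}\Big). \tag{2}$$

Thus $\mathcal L(\boldsymbol\mu)=\frac12\boldsymbol\mu^\intercal\mathbf Q\boldsymbol\mu+\mathbf c^\intercal\boldsymbol\mu$ with $\mathbf Q$ symmetric positive semidefinite.

We will need $\mathcal L$ to be bounded below on $\mathcal B$. This is immediate in the setting of [4, Theorem 3], where a dual minimizer is given. It also holds whenever (1) has a feasible point $\boldsymbol\beta_0$. To see this, insert $\frac12\|\boldsymbol\beta(\boldsymbol\mu)\|^2\ge\boldsymbol\beta_0^\intercal\boldsymbol\beta(\boldsymbol\mu)-\frac12\|\boldsymbol\beta_0\|^2$ into (2). In the resulting separable lower bound, each $\xi_k$ has coefficient $\mathbf a_k^\intercal\boldsymbol\beta_0+b_k\ge0$, each $\lambda_{li}$ is bounded, and each $\gamma_{hi}$ enters through a strictly convex quadratic.

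### 3.2 ReHLine update rules

Differentiating (2) gives the following, with $\boldsymbol\beta=\boldsymbol\beta(\boldsymbol\mu)$.

| COORDINATE $\mu_j$ | $\partial_j\mathcal L(\boldsymbol\mu)$ | $Q_{jj}$ |
|---|---|---|
| $\xi_k$ | $\mathbf a_k^\intercal\boldsymbol\beta+b_k$ | $\mathbf a_k^\intercal\mathbf a_k$ |
| $\lambda_{li}$ | $-(u_{li}\mathbf x_i^\intercal\boldsymbol\beta+v_{li})$ | $u_{li}^2\,\mathbf x_i^\intercal\mathbf x_i$ |
| $\gamma_{hi}$ | $\gamma_{hi}-(s_{hi}\mathbf x_i^\intercal\boldsymbol\beta+t_{hi})$ | $s_{hi}^2\,\mathbf x_i^\intercal\mathbf x_i+1$ |

ReHLine [4, Algorithm 1] starts in $\mathcal B$ and cycles through the coordinates, setting

$$\mu_j\leftarrow\mathcal P_{\mathcal B_j}\big(\mu_j-\partial_j\mathcal L(\boldsymbol\mu)/Q_{jj}\big). \tag{3}$$

After each update it restores $\boldsymbol\beta=\boldsymbol\beta(\boldsymbol\mu)$ in $\mathcal O(d)$ operations. Rule (3) minimizes $\mathcal L$ exactly over $\mu_j\in\mathcal B_j$ with the other coordinates fixed. By a *sweep* we mean one application of (3) to each coordinate, in any order.

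The algorithm divides by $Q_{jj}$, so it presupposes $Q_{jj}>0$, as does the proof in [4]. This loses no generality. If $Q_{jj}=0$, then row $j$ of $\mathbf Q$ vanishes and $\mu_j$ enters $\mathcal L$ only through $c_j\mu_j$. Exact minimization makes this term optimal in the first sweep, and the coordinate can then be discarded.

### 3.3 Global convergence rate

Let $M$ be the Frobenius norm of $\mathbf Q$. Let $\sigma$ be the smallest positive number that is an eigenvalue of some principal submatrix of $\mathbf Q$.

**Theorem 1.** *Let $\mathcal L(\boldsymbol\mu)=\frac12\boldsymbol\mu^\intercal\mathbf Q\boldsymbol\mu+\mathbf c^\intercal\boldsymbol\mu$, where $\mathbf Q$ is symmetric positive semidefinite with positive diagonal. Suppose that $\mathcal L$ is bounded below on a product $\mathcal B$ of closed intervals, possibly unbounded. Let $\boldsymbol\mu^{(0)}\in\mathcal B$, and obtain $\boldsymbol\mu^{(q)}$ from $\boldsymbol\mu^{(q-1)}$ by a sweep.*

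*Then the iterates lie in $\mathcal B$ and converge to a minimizer of $\mathcal L$ on $\mathcal B$. Moreover, there is $q_0$ such that, for every minimizer $\boldsymbol\mu^*$ and all $q\ge q_0$,*

$$\mathcal L(\boldsymbol\mu^{(q+1)})-\mathcal L(\boldsymbol\mu^*)\le\eta\big(\mathcal L(\boldsymbol\mu^{(q)})-\mathcal L(\boldsymbol\mu^*)\big),\qquad \eta=\frac{M^2}{M^2+\sigma^2}\in(0,1). \tag{4}$$

By Sections 3.1 and 3.2, Theorem 1 contains Theorem 3 of [4]. The complete proof is in Appendix A.

## 4 Related work

Earlier analyses fall into three groups, and our proof shares ingredients with each.

**Error bounds and quadratic growth.** Luo and Tseng [13] prove an eventual linear rate for a class of objectives larger than quadratics. Wang and Lin [17] obtain a global rate, and Necoara, Nesterov and Glineur [14] organize such results around quadratic growth.

The simplest earlier proof we know for box-QPs is that of Gladin and Ibodova [8], written for bounded boxes. It begins with standard one-sweep estimates, which we also use: our (A.1)–(A.3) correspond to the first three displays of their Appendix A. It then describes the solution set by linear conditions, applies Hoffman's bound to obtain quadratic growth, and compares each iterate with its nearest minimizer. Lemma 1 and Steps 2–3 below replace all of this, including the proof of Hoffman's bound itself.

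The saving is possible because the theorem concerns a single trajectory. Contraction that is uniform over a sublevel set implies quadratic growth, as shown by Park [15, Lemma 3.2].

**Łojasiewicz inequalities.** Lemma 1 is the familiar quadratic case of the Polyak–Łojasiewicz inequality [16]. Deducing convergence from summable steps is also standard [1]. Forti, Nistri and Quincampoix [6] evaluate Łojasiewicz exponents for quadratic programs, and Li and Pong [12] derive the exponent $1/2$ from the Luo–Tseng error bound.

Restricting the gradient to a face or stratum appears in [2]. Chen, Pan and Qi [3, Lemma 3.2] use it to combine estimates on finitely many cells into an inequality near a reference point. In our argument the reference is the limit of the objective *values*. It therefore needs no cluster point, which matters because the dual sublevel sets can be unbounded.

**Matrix splitting methods.** De Pierro and Iusem [5] prove convergence of splitting methods for symmetric positive semidefinite linear complementarity problems. Iusem [11] assumes only that the quadratic is bounded below, and deduces convergence of the iterates from a linear rate for the values. Our Steps 2 and 3 follow that order. Fixing an active set along a subsequence is likewise an old device in this literature. Our account of [5, 6, 11] rests on their abstracts, and we have not compared their proofs with ours in detail. The contribution claimed here is the short combination of these ideas, centered on identifying the unconstrained minimum on every recurrent face with the limiting value.

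## 5 Conclusion

The linear convergence of ReHLine follows from the usual one-sweep estimates, the finiteness of the set of faces of a box, and completing a square. The same argument shows that the dual iterates converge and gives an eventual rate determined by the Hessian.

**Limitation.** The proof is specific to quadratics. Like [4, Theorem 3], it gives no bound on $q_0$, whereas [8, 17] give bounds valid from the first sweep in terms of growth or error-bound constants.

No bound on $q_0$ in terms of $\mathbf Q$ alone is possible, as a variant of the example in [8, Section 5] shows. For an integer $m\ge6$, minimize $\frac12(\mu_1+\mu_2-1)^2+(1-\mu_2)/m$ on $[0,1]^2$, starting from $(1,0)$ and updating $\mu_1$ first. For $1\le q\le m$ the iterate is $(1-(q-1)/m,\ q/m)$ and the gap is $(m-q+\frac12)/m^2$. Here $\eta=4/5$, and (4) fails for $1\le q\le m-5$.

## A Technical proofs

**Lemma 1.** *Let $\sigma>0$, and let $p$ be a convex polynomial of degree at most two on $\mathbb R^m$, $m\ge0$, whose Hessian has no eigenvalue in $(0,\sigma)$. If $\inf\|\nabla p\|=0$, then there is a constant $p_*$ such that*

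$$0\le p(\mathbf z)-p_*\le\frac{\|\nabla p(\mathbf z)\|^2}{2\sigma}\qquad\text{for all }\mathbf z\in\mathbb R^m.$$

*Proof.* In an orthonormal eigenbasis of the Hessian, $p(\mathbf z)=p(\mathbf 0)+\sum_i(\frac12\alpha_iz_i^2+w_iz_i)$, where each $\alpha_i$ is zero or at least $\sigma$. If $\alpha_i=0$, then $\partial_ip\equiv w_i$, so the hypothesis forces $w_i=0$. Completing the remaining squares gives $p(\mathbf z)=p_*+\sum_{\alpha_i>0}(\partial_ip(\mathbf z))^2/(2\alpha_i)$ for a constant $p_*$. $\square$

**Proof of Theorem 1**

*Proof.* The projection in (3) keeps the iterates in $\mathcal B$. For $q\ge1$, write $\delta_q=\|\boldsymbol\mu^{(q)}-\boldsymbol\mu^{(q-1)}\|$.

*Step 1: one sweep.* Let $g_j^{(q)}$ be the value of $\partial_j\mathcal L$ immediately after coordinate $j$ is updated in sweep $q$. That update is an exact minimization over $\mathcal B_j$, so

$$g_j^{(q)}\big(z-\mu_j^{(q)}\big)\ge0\qquad\text{for all }z\in\mathcal B_j. \tag{A.1}$$

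Put $\varepsilon=\mu_j^{(q-1)}-\mu_j^{(q)}$. Expanding about the updated point shows that the update lowers $\mathcal L$ by $g_j^{(q)}\varepsilon+\frac12Q_{jj}\varepsilon^2$. The first term is nonnegative by (A.1). Also $Q_{jj}\ge\sigma$, because $Q_{jj}$ is a positive $1\times1$ principal submatrix. Summing over $j$,

$$\mathcal L(\boldsymbol\mu^{(q-1)})-\mathcal L(\boldsymbol\mu^{(q)})\ge\frac\sigma2\,\delta_q^2. \tag{A.2}$$

Each intermediate point of the sweep takes every coordinate from either $\boldsymbol\mu^{(q-1)}$ or $\boldsymbol\mu^{(q)}$, so it lies within $\delta_q$ of $\boldsymbol\mu^{(q)}$. Hence $|\partial_j\mathcal L(\boldsymbol\mu^{(q)})-g_j^{(q)}|$ is at most $\delta_q$ times the norm of row $j$ of $\mathbf Q$, and

$$\|\nabla\mathcal L(\boldsymbol\mu^{(q)})-\mathbf g^{(q)}\|\le M\delta_q. \tag{A.3}$$

Since $\mathcal L$ is bounded below on $\mathcal B$, (A.2) shows that $\mathcal L(\boldsymbol\mu^{(q)})$ decreases to a finite limit $\mathcal L_\infty$ and that $\delta_q\to0$. Put $e_q=\mathcal L(\boldsymbol\mu^{(q)})-\mathcal L_\infty\ge0$.

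*Step 2: recurrent faces.* The *face* of a point $\boldsymbol\mu\in\mathcal B$ records, for each $j$, whether $\mu_j$ is interior to $\mathcal B_j$ and, if not, which endpoint it equals. There are at most $3^N$ faces. So there is $q_0$ such that, for every $q>q_0$, the face of $\boldsymbol\mu^{(q)}$ occurs infinitely often in the sequence.

Fix one such face. Let $J$ be its set of interior coordinates, and let $R$ be the infinite set of times $q\ge1$ at which it occurs. Freezing the other coordinates at their endpoints turns $\mathcal L$ into a convex quadratic $p$ on all of $\mathbb R^J$, with Hessian $\mathbf Q_{JJ}$. (If $J$ is empty, $p$ is a constant.) For $q\in R$ and $j\in J$, (A.1) forces $g_j^{(q)}=0$. Therefore (A.3) gives

$$\|\nabla p(\boldsymbol\mu_J^{(q)})\|\le M\delta_q\qquad(q\in R).$$

Since $R$ is infinite and $\delta_q\to0$, Lemma 1 applies to $p$. As $p(\boldsymbol\mu_J^{(q)})=\mathcal L(\boldsymbol\mu^{(q)})$ for $q\in R$, it yields

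$$0\le\mathcal L(\boldsymbol\mu^{(q)})-p_*\le\frac{M^2}{2\sigma}\,\delta_q^2\qquad(q\in R).$$

Letting $q\to\infty$ in $R$ shows that $p_*=\mathcal L_\infty$, whichever recurrent face was chosen. Together with (A.2), this gives, for every $q>q_0$,

$$e_q\le\frac{M^2}{\sigma^2}(e_{q-1}-e_q),\qquad\text{that is,}\qquad e_q\le\eta\,e_{q-1}. \tag{A.4}$$

*Step 3: the limit is optimal.* By (A.2) and (A.4), $\delta_q\le\sqrt{2e_{q-1}/\sigma}=\mathcal O(\eta^{q/2})$. The steps are thus summable, and $\boldsymbol\mu^{(q)}$ converges to some $\bar{\boldsymbol\mu}\in\mathcal B$. By (A.3), $\mathbf g^{(q)}\to\nabla\mathcal L(\bar{\boldsymbol\mu})$. Convexity and the limit of (A.1), summed over $j$, now give

$$\mathcal L(\mathbf z)-\mathcal L(\bar{\boldsymbol\mu})\ge\nabla\mathcal L(\bar{\boldsymbol\mu})^\intercal(\mathbf z-\bar{\boldsymbol\mu})\ge0\qquad\text{for all }\mathbf z\in\mathcal B.$$

Hence $\mathcal L_\infty=\mathcal L(\bar{\boldsymbol\mu})=\min_{\mathcal B}\mathcal L$, and (A.4) is (4). $\square$

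**Proof of Proposition 1**

*Proof.* Sums of the two units are nonnegative, convex and PLQ. Conversely, let $f\ge0$ be convex PLQ. It attains its minimum on each of its finitely many closed pieces, so it has a global minimizer $z^*$. With $\varphi_\pm(z)=f(z^*\pm z_+)-f(z^*)$,

$$f(z)=\mathrm{ReLU}(f(z^*))+\varphi_+(z-z^*)+\varphi_-(z^*-z).$$

Each $\varphi=\varphi_\pm$ is convex PLQ and vanishes on $(-\infty,0]$. List its knots as $0=z_0<\dots<z_m$, and put $z_{m+1}=\infty$. Let $w_k\ge0$ be the jump of $\varphi'$ at $z_k$, and let $\alpha_k\ge0$ be the value of $\varphi''$ on $(z_k,z_{k+1})$. Then

$$\varphi(z)=\sum_k\mathrm{ReLU}\big(w_k(z-z_k)\big)+\sum_{k:\,\alpha_k>0}\mathrm{ReHU}_{\sqrt{\alpha_k}(z_{k+1}-z_k)}\big(\sqrt{\alpha_k}\,(z-z_k)\big).$$

Indeed, both sides are continuous and vanish for $z\le0$. Away from the knots, both have derivative $\sum_k\big(w_k\mathbf 1(z>z_k)+\alpha_k\mathcal P_{[0,\,z_{k+1}-z_k]}(z-z_k)\big)$. $\square$
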